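# Shape Has a Forecast Limit: Minimax Rates for TailPass@k Beyond the Response Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

A response bank with $N$ attempts on each of $M$ questions is often used to describe a model at a larger budget $k$. The rubric-aware TailPass@$k$ profile gives, at each threshold, the expected fraction of questions on which the mean score of $k$ fresh attempts reaches that threshold. We determine how accurately this whole profile can be estimated. Attempts are assumed independent, and identically distributed within each question. Scores may follow arbitrary laws on $\mathbb R^d$, with $d$ fixed. For every $M$ and every $k>N$, the minimax error, uniform over thresholds, is $e^{-E}$ up to a power of $2+E$, for an explicit exponent $E=E(M,N,k)$. Binary scores already force this error. Refining the rubric therefore costs at most logarithmic factors, whatever the number, spacing, or size of its scores. Up to such factors, the error is $M^{-N/(2k)}$ when $M\le4^N$ and $k\ge(\log M)^2$. The rate is attained by a signed combination of Bayesian-bootstrap forecasts whose coefficients do not depend on the rubric. As a consequence, the joint law of $N$ terms of any infinite exchangeable real sequence determines the distribution function of the sum of $k>N$ terms to within $C(2+N^2/k)^Ce^{-N^2/(2k)}$, with no moment assumption.

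## 1 Introduction

Repeated-sampling evaluation stores several attempts per question and reports what a model would achieve with a given number of tries (Chen et al., 2021; Brown et al., 2024). The TailPass paper (Anonymous, 2026) argues that such a report should cover every threshold, from one success to success on all tries. It also replaces the correctness bit by a rubric score that can reflect partial credit, format, or efficiency. For budgets beyond the bank, it offers a Dirichlet–multinomial forecast and calls for checks on the prior. It leaves open how much of that forecast the data can support.

For binary scores there is a natural approach. A question is described by one success probability $p$, and forecasting becomes polynomial approximation on $[0,1]$. A rubric removes this structure. Each question has its own unknown score distribution, which may have more categories than the bank has attempts. The tail probability is discontinuous in the scores, and it can be governed by rare large values or by exact cancellations. One might expect finer rubrics to be much harder to forecast. For general events they are: even one attempt beyond the bank can be unpredictable (Proposition 1).

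We show that tail probabilities of the mean score do not suffer this loss. Their minimax error is the binary one up to logarithmic factors, and we compute it in every regime with $k>N$.

We make three contributions, all for independent attempts and a fixed number of score coordinates:

1. matching upper and lower bounds, up to logarithmic factors, for the whole profile under every nonconstant rubric, including unbounded real scores (Theorem 1);
2. an explicit estimator, built on an identity that reduces the problem for all rubrics to one approximation problem on $\{0,\dots,k\}$ (Section 3.2), together with distribution-free bounds on its bias and size (Propositions 2 and 3);
3. consequences for exchangeable sequences, monotone utilities, threshold-specific model choice, and simultaneous confidence bands (Section 4).

## 2 Shape Beyond the Bank

### 2.1 The Rubric Tail Profile

Question $i$ has an unknown score law $\pi_i$ on $\mathbb R^d$. The bank consists of independent scores $Y_{ij}\sim\pi_i$, for $i\le M$ and $j\le N$. The target is

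$$T_k(\rho)=\frac1M\sum_{i=1}^M\pi_i^{*k}\{x:x\ge k\rho\},\qquad \rho\in\mathbb R^d,$$

where $\pi^{*k}$ is the law of the sum of $k$ independent draws and inequalities are coordinatewise. For $d=1$ and finitely many scores, this is the categorical profile of Anonymous (2026, Section 3.3). Larger $d$ covers joint requirements, such as enough correct answers within a token limit. An upper limit is imposed by negating a coordinate.

The minimax error is

$$\mathcal R_d=\inf_{\widehat T}\ \sup_{\pi_1,\dots,\pi_M}\ \mathbb E\sup_\rho|\widehat T(\rho)-T_k(\rho)|.$$

Write $\mathcal R_{\rm bin}$ for the same quantity with $d=1$ and all scores in $\{0,1\}$. Every rubric with at least two distinct scores contains a copy of the binary problem. Its minimax error therefore lies between $\mathcal R_{\rm bin}$ and $\mathcal R_d$.

### 2.2 The Forecast Exponent

Let

$$I(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big],\qquad 0\le x\le1.$$

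This function increases from $0$ to $\log2$, and $I(x)\sim x^2/2$ near zero. For $k>N$ and $0\le\ell\le N\log4$, define $\nu\in[0,N]$ and $E_{N,k}(\ell)$ by

$$2N\,I(\nu/N)=\ell,\qquad E_{N,k}(\ell)=k\,I(\nu/k). \tag{1}$$

The *forecast exponent* is

$$E=E_{N,k}(\ell_*),\qquad \ell_*=\min\{\log M,\ N\log4\}. \tag{2}$$

The binary case explains these definitions. An oscillation of degree $n$ in the distribution of $p$ reaches the $N$-attempt count with amplitude about $e^{-NI(n/N)}$. With $M$ questions it is visible only for $n\le\nu$. The first invisible oscillation reaches the $k$-attempt profile with amplitude about $e^{-E}$.

### 2.3 General Events Cannot Be Forecast

No rubric-free result holds for the full law of the total score.

**Proposition 1** (No forecast in total variation). *For every $N\ge1$ and $\delta>0$ there are two infinite exchangeable sequences, with values in a finite subset of $[0,1]$, such that their first $N$ terms have the same joint law and the sums of their first $N+1$ terms are at total variation distance at least $1-\delta$.*

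*Proof.* We use the secret-sharing construction of Shamir (1979). For a prime $q$, assign rationally independent scores to the points of $\mathbb F_q^2$. In each sequence, draw a polynomial and then draw independent uniform points of its graph. The polynomial is uniform among those of degree less than $N$ in the first sequence, and of degree at most $N$ in the second. In both cases its values at up to $N$ distinct arguments are independent and uniform. The first $N$ terms thus have the same law.

The sum of $N+1$ scores determines the points drawn. In the first sequence they always lie on a graph of degree less than $N$. In the second this has probability at most $\big(\binom{N+1}{2}+1\big)/q$. Take $q$ large. Q.E.D.

## 3 Minimax Forecasts of TailPass@k

### 3.1 The Rate

**Theorem 1** (Minimax rate for every rubric). *For each $d\ge1$ there is a constant $C$ such that, for all integers $M\ge1$ and $k>N\ge1$,*

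$$\frac{e^{-E}}{C(2+E)^C}\ \le\ \mathcal R_{\rm bin}\ \le\ \mathcal R_d\ \le\ C(2+E)^Ce^{-E}.$$

*In particular, after enlarging $C$,*

$$\mathcal R_d\le C\,\mathcal R_{\rm bin}\,\log^C(e/\mathcal R_{\rm bin}).$$

The factor separating the bounds depends only on $E$ and $d$. It has no separate dependence on $M$, $N$, $k$, or the score laws. Appendix E proves the upper bound, and Appendix F proves the lower bound.

### 3.2 The Estimator

Consider one question, with scores $Y_1,\dots,Y_N\sim\pi$. For $n\le N$, choose a uniform $n$-element subset $S$ of the attempts. Then choose a uniform vector $(W_j)_{j\in S}$ of nonnegative integers with sum $k$. Let $\mathsf B_n$ be the law of $\sum_{j\in S}W_jY_j$ given the data. This is the predictive law of the Bayesian bootstrap (Rubin, 1981), averaged over subsets. Equivalently, it is the Dirichlet–multinomial forecast with no prior counts.

Put $e_m(j)=\binom{j+m}{m}$. For a polynomial $P=\sum_{m<N}\alpha_me_m$, define the signed measure

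$$\Lambda(P)=\sum_{m<N}\alpha_m\binom{k+m}{m}\mathsf B_{m+1}. \tag{3}$$

To compute its mean, introduce variables $p_1,p_2,\dots$ and the formal series

$$u(\zeta)=1+\sum_{j\ge1}p_j\zeta^j,\qquad b(\zeta)=1-\frac1{u(\zeta)},\qquad c_{k,j}=[\zeta^k]\,b(\zeta)^j .$$

Here $[\zeta^k]$ extracts a coefficient. For a polynomial $\Psi$ in the $p_j$, form the signed measure $\Psi[\pi]$ by replacing $p_j$ with the law of $jY_1$ and products with convolutions. By the definition of $\mathsf B_{m+1}$, the mean of $\binom{k+m}{m}\mathsf B_{m+1}$ is $([\zeta^k]u^{m+1})[\pi]$. Since $u^{m+1}=\sum_je_m(j)b^j$ and $c_{k,k}=p_1^k$, we obtain

$$\mathbb E\Lambda(P)=\sum_{j=0}^kP(j)\,c_{k,j}[\pi],\qquad c_{k,k}[\pi]=\pi^{*k}. \tag{4}$$

We therefore choose $P$ close to $1$ at $j=k$ and close to $0$ at $j=0,\dots,k-1$. This choice does not involve $\pi$. The estimator averages $\Lambda(P)$ over questions and reports its tails. When $N$ is much larger than $(\log M)^2$, we first add the scores in blocks.

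### 3.3 Why the Rubric Drops Out

The proof of the upper bound has three steps.

First, we treat scores on the unit circle, where $b$ maps the unit disc into itself and so $|c_{k,j}|\le1$. Bounds on the circle transfer to tail probabilities of arbitrary scores with a loss polynomial in $k$ (Appendix C).

Second, we remove that loss from the bias. Comparing sums over blocks of increasing size shows that the tails of $c_{k,k-s}[\pi]$ are at most $Cs^A$, for a constant $A$, uniformly in $k$ and $\pi$ (Appendix D).

Third, we bound the size of $\Lambda(P)$. A family of finite Blaschke products gives an orthogonality relation whose weights are, up to normalization, the squared singular values of binomial sampling (Appendix E). This is why the binary exponent reappears exactly.

## 4 Consequences

### 4.1 Rates in the Main Regimes

**Corollary 1.** *Fix $d$ and let $k>N$. The following hold for both $\mathcal R_{\rm bin}$ and $\mathcal R_d$.*

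*(a) If $M\le4^N$ and $k\ge(\log M)^2$, the error is $M^{-N/(2k)}$ up to a factor $C(2+\log M)^C$.*

*(b) If $M\ge4^N$, then $E=kI(N/k)$, so further questions improve the error by at most a factor $C(2+E)^C$.*

*(c) Along any sequence of designs, the error tends to zero if and only if $k=o(N\min\{N,\log M\})$.*

*Proof.* Apply Theorem 1 and Lemma 1(a) in Appendix B. In case (a), that lemma places $E$ within $1/2$ of $N\log M/(2k)$. Q.E.D.

For a deep bank, forecasting twice the observed budget has worst-case error about $M^{-1/4}$. Forecasting ten times the budget has error about $M^{-1/20}$. Part (c) matches the threshold known for binary pass@$k$ (Zhang et al., 2026).

### 4.2 Sums of Exchangeable Sequences

**Corollary 2.** *Let $k>N$ and $E=kI(N/k)\ge N^2/(2k)$. Suppose the first $N$ terms of two infinite exchangeable sequences in $\mathbb R^d$ have the same joint law. Then the sums $S_k,S_k'$ of their first $k$ terms satisfy*

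$$\sup_t|\Pr(S_k\ge t)-\Pr(S_k'\ge t)|\le C(2+E)^Ce^{-E}.$$

*For some pair of $\{0,1\}$-valued sequences, the left side is at least $e^{-E}/(C(2+E)^C)$. The constant depends only on $d$.*

*Proof.* Take the statistic $\Lambda$ of Proposition 4 with $\ell=N\log4$. It has the same mean under both sequences. By de Finetti's theorem, its bias bound holds for each sequence. For the converse, use the mixing laws of Appendix F with $M=4^N$. They agree on polynomials of degree at most $N$. Q.E.D.

### 4.3 Utilities, Model Choice, and Bands

**Corollary 3.** *Let $d=1$, $k>N$, and $0<\alpha<1$. With probability at least $1-\alpha$, the estimator of Theorem 1 is within*

$$\delta=C(2+E)^Ce^{-E}\big(1+\sqrt{\log(1/\alpha)}\big)$$

*of the profile at every threshold. On this event it estimates, within $\delta$, the expected value of every nondecreasing $[0,1]$-valued utility of the mean score. If the event holds for two models, choosing the larger estimate has regret at most $2\delta$ for all such utilities at once.*

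*Proof.* Appendix E.4 bounds the expected error by $C(2+E)^Ce^{-E}$. It bounds the tails of each question's contribution by $\sqrt M$ times that quantity. McDiarmid's inequality gives the first claim. A nondecreasing utility is an average of indicators of upper half-lines, which gives the other two. Q.E.D.

## 5 Related Work

Binomial mixtures have a detailed estimation theory. Tian et al. (2017) and Vinayak et al. (2019) study the mixing law in Wasserstein distance. The closest work on extrapolation is Zhang et al. (2026), who identify when binary pass@$k$ can be estimated consistently. Singh and Singh (2026) compute its identified set. Related extrapolation rates arise for unseen species (Orlitsky et al., 2016; Polyanskiy and Wu, 2019). Zhang and Amini (2026) and Lin et al. (2026) estimate the fraction of questions with $p$ above a threshold, under margin conditions. The singular values of binomial sampling appear in that work and in Lee and Kennedy (2026). These results concern one parameter per question.

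For real scores, Liu (2026) estimates the distribution of question means in Wasserstein distance under a variance bound. Evans and Zhou (1999) ask when the laws of all partial sums determine an exchangeable sequence. We know of no earlier determination, up to logarithmic factors, of the minimax error for the whole profile under arbitrary score laws.

Several tools are borrowed. The estimator is a jackknife in the sense of Quenouille (1956). The coefficients of $b$ are the Boolean cumulants of Speicher and Woroudi (1997). The approximation problem after (4) is the small-error approximation of the AND function (Kahn et al., 1996; Buhrman et al., 1999). Appendix C combines the integer-weight bound for threshold functions (Muroga et al., 1961) with polynomial dependence on an inverse sample size, as used by Zhandry (2012). Proposition 2 is a distribution-free smoothing inequality in the tradition of Arak and Zaitsev (1988), although its proof does not use their results. The lower bound is a two-point argument with nearly matching moments.

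## 6 Conclusion: Strengths, Limitations & Future Directions

One explicit exponent governs how well a bank can forecast the TailPass profile beyond its own depth. In the worst case, partial credit and continuous scores change the error only by logarithmic factors.

The result has limits. It assumes independent attempts and treats the recorded scores as the outcome of interest. It concerns the worst benchmark and the whole profile, so a particular benchmark or a single threshold may be easier. The constants and logarithmic powers are large, and we have not optimized them. The bands of Corollary 3 establish a rate and are not calibrated for small benchmarks. The exact logarithmic power and the behavior for growing $d$ remain open.

## References

Anonymous. Success has a shape: TailPass@k for repeated sampling evaluation. Under review at ICLR 2027, 2026.

T. V. Arak and A. Yu. Zaitsev. *Uniform Limit Theorems for Sums of Independent Random Variables*. Proc. Steklov Inst. Math. 174, 1988.

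B. Brown et al. Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787, 2024.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

S. N. Evans and X. Zhou. Identifiability of exchangeable sequences with identically distributed partial sums. *Electron. Commun. Probab.* 4, 1999.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica* 16, 1996.

J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.

W. Lin, R. He, P. Liang, and J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.

Y. Liu. Replication counts for estimating a distribution of means. arXiv:2612.50815, 2026.

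S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *J. Franklin Inst.* 271, 1961.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.

M. H. Quenouille. Notes on bias in estimation. *Biometrika* 43, 1956.

D. B. Rubin. The Bayesian bootstrap. *Ann. Statist.* 9, 1981.

A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.

P. Singh and P. Singh. What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245, 2026.

R. Speicher and R. Woroudi. Boolean convolution. In *Free Probability Theory*, Fields Inst. Commun. 12, 1997.

G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

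M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

Z. Zhang and A. A. Amini. Two sample sizes in test-time LLM ensembling: Buffered ERM and minimax theory. arXiv:2610.21363, 2026.

Zhang et al. Statistical limits and adaptive estimation of pass@N. arXiv:2612.08876, 2026.

## A How to Read the Proofs & Notation

Appendix B collects facts about the exponent. Appendices C–E prove the upper bound in order. Appendix F depends only on Appendix B.

Positive constants $c,C$ depend only on $d$ and may change between occurrences. We write $\varepsilon(x)$ for a quantity of the form $C(2+x)^Ce^{-x}$.

| Symbol | Meaning |
|---|---|
| $\Vert\mu\Vert$ | Tail norm $\sup_{t\in\mathbb R^d}\lvert\mu\{x\ge t\}\rvert$ of a finite signed measure. Convolution with a probability measure does not increase it. |
| Weight $K$ | A real polynomial in $p_1,p_2,\dots$ has weight $K$ if each of its monomials $p_{j_1}\cdots p_{j_n}$ has $j_1+\dots+j_n=K$. |
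| $\lvert\Psi\rvert_\circ$ | Supremum of $\lvert\Psi(\mathbb EZ,\mathbb EZ^2,\dots)\rvert$ over random variables $Z$ on the unit circle. |
| $f(\zeta)$ | The series $b(\zeta)/\zeta$. |

## B Properties of the Exponent

**Lemma 1.** *Let $k>N$ and $0\le\ell\le N\log4$. Take $\nu$ and $E=E_{N,k}(\ell)$ from (1), and put $\omega=k/\max\{\nu,\sqrt k\}\ge1$.*

*(a) We have $\nu^2/(2k)\le E\le\nu^2/k$ and*

$$\max\Big\{\frac{N\ell}{4k},\ \frac{N\ell-\ell^2}{2k}\Big\}\le E\le\frac{N\ell}{2k}.$$

*(b) The function $E_{N,k}$ is increasing and $N/(2k)$-Lipschitz. The function $x\mapsto NI(x/N)-kI(x/k)$ is increasing on $[0,N]$.*

*(c) If $y\in[0,k]$ and $|y-\nu|\le C_1\omega$, then $|kI(y/k)-E|\le C_2\log(2+E)$, where $C_2$ depends only on $C_1$.*

*Proof.* The series $I(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$ shows that $I(x)/x^2$ and $I'(x)/x$ are increasing. It also gives

$$x^2/2\le I(x)\le x^2(1+x^2)/2\le x^2.$$

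(a) These inequalities give the first pair of bounds, and monotonicity of $I(x)/x^2$ gives $E\le N\ell/(2k)$. They also give $\nu^2/N\le\ell\le2\nu^2/N$ and $\ell\le(\nu^2/N)(1+\ell/N)$. Hence $\nu^2\ge\max\{N\ell/2,\ N\ell-\ell^2\}$.

(b) We have $dE/d\ell=I'(\nu/k)/(2I'(\nu/N))\le N/(2k)$, and $I'(x/N)\ge I'(x/k)$.

(c) Put $\bar\nu=\max\{\nu,\sqrt k\}$, so that $\omega\le\bar\nu$ and $\bar\nu^2/k\le1+2E$. Both $y$ and $\nu$ are at most $(1+C_1)\bar\nu$. If this is at most $k/2$, then $I'(x)\le2x$ bounds the difference by $2C_1(1+C_1)$.

Otherwise $\omega$ and $k/(1+E)$ are bounded in terms of $C_1$. Since $I'(x)\le\frac12\log\frac2{1-x}$, the increment of $kI(\cdot/k)$ over an interval of bounded length is $O(\log 2k)$. Q.E.D.

## C From the Circle to Tail Probabilities

**Lemma 2** (Finitely many scores). *Let $K,D\ge1$ and $\mathcal X=\{x\in\mathbb Z_{\ge0}^D:\sum_jx_j=K\}$. Let $\mu$ be a signed measure on $\mathcal X$ with $|\sum_x\mu(x)z^x|\le1$ whenever $|z_1|=\dots=|z_D|=1$. For any $y_1,\dots,y_D\in\mathbb R^d$, the image of $\mu$ under $x\mapsto\sum_jx_jy_j$ has tail norm at most $(CD\log(K+1))^d$.*

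*Proof.* Consider one coordinate and one threshold. Because $\sum_jx_j=K$, the threshold can be absorbed into the weights. The event is then a set $\mathcal H=\{x\in\mathcal X:x\cdot w\ge0\}$. After rescaling, $w$ satisfies

$$x\cdot w\ge0\quad(x\in\mathcal H),\qquad x\cdot w\le-1\quad(x\in\mathcal X\setminus\mathcal H).$$

This polyhedron contains no line, since $\mathcal X$ spans $\mathbb R^D$. It therefore has a vertex. Solve for the vertex by Cramer's rule and multiply by the absolute value of the denominator. The result is an integer solution with $|w_j|\le(K+1)^D$, because each row of each determinant has $\ell_1$ norm at most $K+1$.

With $W=(K+1)^{D+1}$, we now have on $\mathcal X$

$$\mathbf 1_{\mathcal H}(x)=\int_0^1e^{2\pi\mathrm i\theta\,x\cdot w}\sum_{n=0}^We^{-2\pi\mathrm in\theta}\,d\theta .$$

The inner sum has $L^1$ norm at most $1+\log(W+1)$. Multiply the $d$ representations and integrate against $\mu$. Q.E.D.

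**Lemma 3** (Arbitrary scores). *Put $a=6d$. If $\Psi$ has weight $K\ge1$, then $\|\Psi[\pi]\|\le CK^a|\Psi|_\circ$ for every law $\pi$.*

*Proof.* Let $\widehat\pi_D$ be the empirical law of $D$ draws from $\pi$. The measure $\Psi[\widehat\pi_D]$ is the image of a signed measure on $\mathcal X$. Its generating function is $\Psi(\mathbb EZ,\mathbb EZ^2,\dots)$, with $Z$ uniform on the list $z_1,\dots,z_D$. Lemma 2 gives

$$\|\Psi[\widehat\pi_D]\|\le(CD\log(K+1))^d\,|\Psi|_\circ. \tag{5}$$

Fix $t$. A monomial with $n\le K$ factors draws $n$ independent indices from $\{1,\dots,D\}$. A given pattern of coincidences with $n'$ classes has probability $D^{n'-n}\prod_{j<n'}(1-j/D)$. This is a polynomial in $1/D$ of degree less than $K$, with value $\mathbf 1\{n'=n\}$ at zero. Hence $\mathbb E\,\Psi[\widehat\pi_D]\{x\ge t\}=Q(1/D)$ for a polynomial $Q$ of degree less than $K$, and $Q(0)=\Psi[\pi]\{x\ge t\}$.

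Interpolate $Q$ at the points $1/D_j$, where $D_j=\lfloor K^4/j^2\rfloor$ and $1\le j\le K$. The Lagrange weights at zero are $\prod_{m\ne j}D_j/(D_j-D_m)$. Without rounding, their moduli would be

$$\prod_{m\ne j}\frac{m^2}{|m^2-j^2|}=\frac{2\,K!^2}{(K-j)!(K+j)!}\le2.$$

The unrounded values of $D_j$ differ by at least $2K$. Rounding thus increases a weight by a factor of at most $(1-1/(2K))^{-(K-1)}\le2$. By (5),

$$|Q(0)|\le4K\big(CK^4\log(K+1)\big)^d|\Psi|_\circ.$$

Q.E.D.

**Lemma 4.** *If $p_j=\mathbb EZ^j$ with $|Z|=1$, then $|f|\le1$ on the open unit disc. Consequently $|c_{k,j}|_\circ\le1$.*

*Proof.* Here $u(\zeta)=\mathbb E(1-\zeta Z)^{-1}$ has real part greater than $1/2$. Thus $|b|=|u-1|/|u|<1$, and $b(0)=0$. Schwarz's lemma gives $|f|\le1$. Cauchy's estimate bounds $c_{k,j}=[\zeta^{k-j}]f^j$. Q.E.D.

## D A Smoothing Inequality Uniform in the Budget

**Proposition 2.** *There is an integer $A$, depending only on $d$, such that for every law $\pi$ and all $1\le s\le k$,*

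$$\|c_{k,k-s}[\pi]\|\le Cs^A.$$

Lemmas 3 and 4 give the bound $Ck^a$. To replace $k$ by $s$, we approximate $c_{k,k-s}$ by polynomials of smaller weight in the law of a block sum.

### D.1 Normalization

Fix $s$. For $m=(m_2,\dots,m_{s+1})$ and a scalar $\kappa$, define

$$\eta_m=\sum_{j=2}^{s+1}(m_j-1)\zeta^j,\qquad f_m=1+\frac{(1-\zeta)^2\eta_m/\zeta}{1+(1-\zeta)\eta_m},\qquad R(\kappa;m)=[\zeta^s]f_m^{\kappa-s}. \tag{6}$$

Then $R(\kappa;m)$ is a polynomial in $m$. In (6), each factor $m_j-1$ carries at least the power $\zeta^{j-1}$. Since $j\le2(j-1)$, every monomial $m_{j_1}\cdots m_{j_n}$ of $R$ has $j_1+\dots+j_n\le2s$.

Now set $m_j=p_j/p_1^j$. Then $u(\zeta/p_1)$ agrees with $(1-\zeta)^{-1}+\eta_m$ modulo $\zeta^{s+2}$. It follows that

$$f_m(\zeta)\equiv f(\zeta/p_1)/p_1\pmod{\zeta^{s+1}},\qquad c_{k,k-s}=p_1^k\,R(k;m). \tag{7}$$

Put $J=2a+2$ and $m^h=(m_j^h)_j$. For real $\kappa\ge1$, $K=\lfloor\kappa\rfloor$, and $h=1,\dots,2J$, let

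$$\Xi_h=p_1^K\,R(\kappa/h;m^h).$$

When $K\ge4Js$, this is a polynomial of weight $K$ in the $p_j$.

### D.2 Dependence on the Block Size

**Lemma 5.** *There is a constant $C_0$ such that the following holds for $K\ge C_0s^{24}$. Each $|\Xi_h|_\circ$ is at most $Cs$. If real numbers $\gamma_1,\dots,\gamma_{2J}$ satisfy $\sum_h\gamma_hh^n=0$ for $0\le n<J$, then*

$$\Big|\sum_h\gamma_h\Xi_h\Big|_\circ\le CsK^{-J/2}\sum_h|\gamma_h|.$$

*Proof.* Let $p_j=\mathbb EZ^j$ with $|Z|=1$. Rotating $Z$ multiplies all the $\Xi_h$ by the same unit complex number. We may therefore assume $p_1=1-\tau\ge0$.

*Case 1: $\tau>K^{-7/8}$.* We bound the sum of the absolute coefficients of $R(\kappa/h;\cdot)$. Replace each $m_j-1$ by $2$ in (6), and make all signs positive. At $\zeta=x\le1/16$, the resulting majorant of $f_m-1$ is at most

$$\frac{2x(1+x)^2/(1-x)}{1-2x^2(1+x)/(1-x)}\le4x.$$

Since $|\kappa/h-s|\le2K$, the corresponding majorant of $f_m^{\kappa/h-s}$ is at most $(1-4x)^{-2K}$. Taking $x=1/(16K)$ bounds the coefficient sum by $2(16K)^s$.

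Every monomial of $\Xi_h$ contains $p_1^{K-2sh}$, and all $|p_j|\le1$. For large $C_0$ we have $2sh\le K/2$ and $s\le K^{1/24}$. Hence

$$|\Xi_h|\le2(16K)^se^{-K^{1/8}/2}\le K^{-J/2}.$$

Both claims follow in this case.

*Case 2: $\tau\le K^{-7/8}$.* Taylor's formula in the unit disc gives

$$|Z^j-p_1^j-jp_1^{j-1}(Z-p_1)|\le\binom j2|Z-p_1|^2.$$

Taking expectations yields $|p_j-p_1^j|\le j^2\tau$. Also $p_1^j\ge1/2$ for $j\le s+1$. With $\epsilon=s^3K^{-7/8}$, we obtain $\sum_{j=2}^{s+1}|\log m_j|\le C\epsilon$.

Extend $m_j^h=e^{h\log m_j}$ to complex $h$. For $|h|\le c/\epsilon$ and $|\zeta|\le1$, formula (6) gives $|f_{m^h}-1|\le C|h|\epsilon\le1/2$. Thus

$$\lambda_h(\zeta)=h^{-1}\log f_{m^h}(\zeta)$$

is analytic in $h$, with a removable singularity at zero, and $|\lambda_h|\le C\epsilon$. For large $C_0$ we have $K^{1/2}\le c/(2\epsilon)$. Cauchy's estimate then gives $|\lambda_h-\lambda_1|\le C\epsilon^2K^{1/2}$ for $|h|\le K^{1/2}$.

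Write $f_{m^h}^{\kappa/h-s}=f_m^{K-s}e^{\chi_h}$, where

$$\chi_h=\kappa(\lambda_h-\lambda_1)+(\kappa-K)\lambda_1-s(h\lambda_h-\lambda_1).$$

For $|h|\le K^{1/2}$ and $|\zeta|\le1$,

$$|\chi_h|\le C\big(K^{3/2}\epsilon^2+sK^{1/2}\epsilon\big)=C\big(s^6K^{-1/4}+s^4K^{-3/8}\big)\le1.$$

Each Taylor coefficient of $e^{\chi_h}$ in $\zeta$ therefore has modulus at most $e$. For $0\le n\le s$, equation (7) and Lemma 4 give

$$\big|p_1^K[\zeta^n]f_m^{K-s}\big|=p_1^{s-n}\big|[\zeta^n]f^{K-s}\big|\le1.$$

So $h\mapsto\Xi_h$ is analytic on $|h|\le K^{1/2}$ and is bounded there by $e(s+1)$. At $h=1,\dots,2J$, it differs from its Taylor polynomial of degree $J-1$ by at most $CsK^{-J/2}$. The coefficients $\gamma_h$ annihilate that polynomial. Q.E.D.

### D.3 Proof of Proposition 2

If $k<C_0s^{24}$, use Lemmas 3 and 4. Otherwise, let $B_0$ be the largest power of two with $\lfloor k/B_0\rfloor\ge C_0s^{24}$.

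Define $X_B=p_1^kR(k/B;m^B)$, so that $X_1=c_{k,k-s}$ by (7). Take $B\le B_0$, $\kappa=k/B$, and $K=\lfloor\kappa\rfloor$. Dilating a random vector commutes with summing independent copies of it. Hence

$$X_{hB}[\pi]=\pi^{*(k-BK)}*\Xi_h[\pi^{*B}],\qquad 1\le h\le2J. \tag{8}$$

Let $L_1,\dots,L_J$ be the Lagrange basis for the nodes $1,\dots,J$, and put

$$\overline X_B=\sum_{h=1}^JL_h(1/B)\,X_{hB}.$$

Then $\overline X_1=X_1$. For $B<B_0$, we have $\overline X_B-\overline X_{2B}=\sum_{h\le2J}\gamma_hX_{hB}$ with $\sum_h|\gamma_h|\le C$. These coefficients annihilate every polynomial in $h$ of degree less than $J$, because both interpolation rules return its value at $1/B$.

By (8) and Lemmas 3 and 5,

$$\|(\overline X_B-\overline X_{2B})[\pi]\|\le CsK^{a-J/2}=\frac{Cs}{\lfloor k/B\rfloor}.$$

The sum over $B=1,2,4,\dots,B_0/2$ is at most $Cs$. Finally, $\lfloor k/B_0\rfloor\le Cs^{24}$, so the same lemmas give $\|\overline X_{B_0}[\pi]\|\le Cs^{24a+1}$. Take $A=24a+1$. Q.E.D.

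## E The Upper Bound

### E.1 Discrete Chebyshev Polynomials

Use the inner product $\langle P,Q\rangle=\sum_{j=0}^kP(j)Q(j)$, with norm $\|\cdot\|_2$. Let $\Delta$ and $\nabla$ be the forward and backward differences. For $0\le r\le k$, put

$$G_r(j)=\binom jr\binom{k+r-j}{r},\qquad \tilde g_r=(-1)^r\Delta^rG_r.$$

The polynomial $G_r$ vanishes at $0,\dots,r-1$ and at $k+1,\dots,k+r$. Summation by parts and Vandermonde's identity give

$$\langle e_m,\tilde g_r\rangle=\sum_{j=r}^kG_r(j)\nabla^re_m(j)=\binom mr\binom{k+m+1}{m+r+1}. \tag{9}$$

Thus the $\tilde g_r$ are orthogonal. Since $\tilde g_r-\binom{2r}{r}e_r$ has degree less than $r$,

$$\|\tilde g_r\|_2^2=\binom{2r}{r}\binom{k+r+1}{2r+1}.$$

Let $g_r=\tilde g_r/\|\tilde g_r\|_2$. From $\tilde g_r(k)=\binom kr$ we get

$$g_r(k)^2=\theta_{k,r}-\theta_{k,r+1},\qquad \theta_{k,r}=\binom{2k}{k+r}\Big/\binom{2k}{k}. \tag{10}$$

We need two estimates:

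$$\frac{e^{-2kI(r/k)}}{2k+1}\le\theta_{k,r}\le(2k+1)e^{-2kI(r/k)},\qquad \theta_{k,r+1}\le e^{-2kI(r/k)}. \tag{11}$$

The first is the usual entropy bound for binomial coefficients. The second follows from $\theta_{k,r+1}\le\prod_{j=1}^r\frac{k-j}{k+j}$ by comparing the logarithm with an integral.

### E.2 The Size of the Estimator

**Proposition 3.** *For $0\le r<N<k$ and all values of $Y_1,\dots,Y_N$,*

$$\|\Lambda(g_r)\|\le Ck^Ce^{NI(r/N)}.$$

*Proof.* The measure $\Lambda(P)$ is the image of a signed measure on the count vectors $W\in\mathbb Z_{\ge0}^N$ with sum $k$. Write $\widehat\Lambda(P)$ for its generating function at a fixed point $z$ with $|z_1|=\dots=|z_N|=1$. By Lemma 2, it suffices to bound $|\widehat\Lambda(g_r)|$.

Put $U_j=(1-\zeta z_j)^{-1}$. By (3), $\widehat\Lambda(e_m)$ is the average of $[\zeta^k]\prod_{j\in S}U_j$ over sets $S$ of size $m+1$. For $0<y<1$, let

$$Q_y=\sum_{m=0}^{N-1}\binom{N-1}{m}(-y)^me_m.$$

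Expanding the product shows that

$$\widehat\Lambda(Q_y)=[\zeta^k]\,\frac1N\sum_{i=1}^NU_i\prod_{j\ne i}\frac{1-y-\zeta z_j}{1-\zeta z_j}.$$

On the circle $|\zeta|^2=1-y$, each fraction has modulus exactly $(1-y)^{1/2}$. Truncating $U_i$ at degree $k$ leaves the coefficient unchanged and bounds that factor by $k+1$. With $\beta=k-N+1$, Cauchy's estimate gives

$$|\widehat\Lambda(Q_y)|^2(1-y)^\beta\le(k+1)^2. \tag{12}$$

Next expand $Q_y=\sum_{r<N}\phi_r(y)g_r$. By (9),

$$\phi_r(y)=(-y)^r\binom{N-1}{r}\binom{k+r+1}{2r+1}^{1/2}\binom{2r}{r}^{-1/2}F_r(y).$$

Here $F_r(y)={}_2F_1(-n,\ n+\alpha+\beta+1;\ \alpha+1;\ y)$, with $n=N-1-r$ and $\alpha=2r+1$. This is a Jacobi polynomial of degree $n$ with $F_r(0)=1$. Rodrigues' formula (Szegő, 1975, Section 4.3) states that

$$y^\alpha(1-y)^\beta F_r(y)=\frac{\alpha!}{(\alpha+n)!}\frac{d^n}{dy^n}\big[y^{\alpha+n}(1-y)^{\beta+n}\big].$$

In particular, $F_r$ is orthogonal to lower-degree polynomials for the weight $y^\alpha(1-y)^\beta$.

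For $r<r'$, the polynomial $y^{r'-r-1}F_{r'}$ has degree $n-1$. Hence the $\phi_r$ are mutually orthogonal for the weight $(1-y)^\beta$ on $[0,1]$. The polynomial $(F_r-1)/y$ also has degree less than $n$. Using this and then integrating by parts $n$ times, we find

$$\int_0^1y^{\alpha-1}(1-y)^\beta F_r^2\,dy=\int_0^1y^{\alpha-1}(1-y)^\beta F_r\,dy=\frac{\alpha!\,n!}{(\alpha+n)!}\cdot\frac{(\alpha-1)!\,(\beta+n)!}{(\alpha+\beta+n)!}.$$

After substitution, every factor involving $k$ cancels:

$$\int_0^1\phi_r^2(1-y)^\beta\,dy=\frac{(N-1)!^2}{(N-1-r)!\,(N+r)!}=\frac{N-r}{N^2}\,\theta_{N,r}.$$

Integrating (12) now yields

$$\sum_{r<N}\frac{N-r}{N^2}\,\theta_{N,r}\,|\widehat\Lambda(g_r)|^2\le(k+1)^2.$$

The lower bound in (11), applied with $N$ in place of $k$, completes the proof. Q.E.D.

### E.3 One Question

**Proposition 4.** *Let $k>N$, $0\le\ell\le N\log4$, and $E=E_{N,k}(\ell)$. There is a polynomial $P$ of degree less than $N$, depending only on $(d,N,k,\ell)$, such that $\Lambda=\Lambda(P)$ satisfies*

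$$\|\mathbb E\Lambda-\pi^{*k}\|\le\varepsilon(E),\qquad \|\Lambda\|\le k^Ce^{\ell/2}\varepsilon(E),$$

*for every law $\pi$ and every sample. The measure $\Lambda$ has at most $(k+1)^N$ atoms.*

*Proof.* If $E\le A+3$, take $P=0$. Otherwise Lemma 1(a) gives $\nu>\sqrt k$ and $\omega=k/\nu\le\nu/E$. Put

$$v=\lceil\omega\rceil,\qquad n'=\lceil\nu\rceil-1,\qquad n=n'-(A+2)(v-1).$$

Then $0\le\nu-(A+3)\omega\le n\le n'<\nu\le N$. Lemma 1(c) gives

$$\xi:=e^{-kI(n/k)}\le\varepsilon(E).$$

Let $\mathbf 1_k$ be the indicator of the point $k$, and let $P_0=\sum_{r\le n}g_r(k)g_r$ be its orthogonal projection on polynomials of degree at most $n$. By (10) and (11),

$$\|P_0-\mathbf 1_k\|_2^2=\theta_{k,n+1}\le\xi^2.$$

Define $V$ by

$$V(k-s)=\frac{\sin^2(v\varphi)}{v^2\sin^2\varphi},\qquad \sin^2\varphi=\frac sk.$$

This is a polynomial of degree $v-1$ with $V(k)=1$. For $1\le s\le k$,

$$0\le V(k-s)\le\min\Big\{1,\frac{k}{v^2s}\Big\}\le\min\Big\{1,\frac{2E}{s}\Big\}.$$

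Take $P=P_0V^{A+2}$, which has degree at most $n'$. On $\{0,\dots,k\}$ we have $P-\mathbf 1_k=V^{A+2}(P_0-\mathbf 1_k)$. Equation (4) and Proposition 2 give

$$\|\mathbb E\Lambda-\pi^{*k}\|\le\xi+C\xi\sum_{s=1}^ks^A(2E/s)^{A+2}\le\varepsilon(E).$$

For the second bound, expand $P$ in $g_0,\dots,g_{n'}$. Since $\|P-\mathbf 1_k\|_2\le\xi$, equations (10) and (11) give

$$|\langle P,g_r\rangle|\le\sqrt{2k+1}\,e^{-kI(r/k)}+\xi.$$

For $r\le\nu$ we have $NI(r/N)\le\ell/2$, and Lemma 1(b) gives $NI(r/N)-kI(r/k)\le\ell/2-E$. Apply Proposition 3 to each term. The bound on the number of atoms follows by counting the vectors $W$. Q.E.D.

### E.4 Proof of the Upper Bound in Theorem 1

Take $E$ and $\ell_*$ from (2). If $E$ is below any fixed constant, the zero estimator suffices. Assume that $E$ is large. Lemma 1(a) gives $\ell_*\ge2E$ and $k\le N\ell_*$.

*Blocking.* If $N<2\ell_*^2$, let $B=1$. Otherwise let $B=\lfloor N/\ell_*^2\rfloor$. Write

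$$k=Bk'+k_0,\quad 0\le k_0<B,\qquad N'=\lfloor(N-k_0)/B\rfloor.$$

In both cases $N'<k'$, $N'\le2\ell_*^2$, and $k'\le2\ell_*^3$.

If $B>1$, then $N'\ge N/B-2\ge\ell_*^2-2$, so $\ell_*\le N'\log4$. Put $E'=E_{N',k'}(\ell_*)$. Lemma 1(a) gives

$$E'\ge\frac{N'\ell_*}{2k'}-\frac{\ell_*^2}{2k'}\ge\frac{N\ell_*}{2k}-\frac{B\ell_*}{k}-1\ge E-2.$$

If $B=1$, then $E'=E$.

For question $i$, form $N'$ disjoint block sums of length $B$. Apply Proposition 4 to them with parameters $(N',k',\ell)$, where $\ell\le\ell_*$ is chosen below. Translate the resulting measure by the sum of $k_0$ unused scores, and call it $\Lambda_i$. That sum is independent of the blocks. With $\bar\varepsilon=\varepsilon(E_{N',k'}(\ell))$, we obtain

$$\|\mathbb E\Lambda_i-\pi_i^{*k}\|\le\bar\varepsilon,\qquad \|\Lambda_i\|\le H:=(k')^Ce^{\ell/2}\bar\varepsilon.$$

Set $\widehat T(\rho)=M^{-1}\sum_i\Lambda_i\{x\ge k\rho\}$.

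*Fluctuation.* As $t$ varies, the vector $(\Lambda_i\{x\ge t\})_{i\le M}$ takes at most $(1+M(k'+1)^{N'})^d$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E\Big\|\frac1M\sum_i(\Lambda_i-\mathbb E\Lambda_i)\Big\|\le CH\sqrt{\frac{\log M+N'\log(k'+1)}{M}}\le\ell_*^{C_3}e^{(\ell-\ell_*)/2}\,\bar\varepsilon.$$

The last step uses $M\ge e^{\ell_*}$ and $(\log M)/M\le\ell_*e^{-\ell_*}$, and $C_3$ depends only on $d$.

Choose $\ell=\ell_*-2C_3\log\ell_*$, which is nonnegative because $E$ is large. The expected error is then at most $2\bar\varepsilon$, and $H\le C\sqrt M\,\bar\varepsilon$.

*The exponent.* By Lemma 1(a) and (b),

$$0\le E'-E_{N',k'}(\ell)\le\frac{N'}{2k'}\cdot2C_3\log\ell_*\le4C_3E'\,\frac{\log\ell_*}{\ell_*}\le4C_3\log E'.$$

The last inequality holds because $e\le E'\le\ell_*$. Hence $\bar\varepsilon\le\varepsilon(E')\le\varepsilon(E)$, after enlarging the constants. Q.E.D.

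## F The Lower Bound

Take $E,\nu,\omega$ at $\ell=\ell_*$, and put $n=\lfloor\nu\rfloor+1\le k$. Write

$$\mathrm{bin}_j(p)=\binom Njp^j(1-p)^{N-j},\qquad q_{k,t}(p)=\Pr\{\mathrm{Binomial}(k,p)\ge t\}.$$

### F.1 Two Nearly Indistinguishable Populations

Let

$$p(z)=\frac12+\frac{z-z^{-1}}{4\mathrm i}=\frac{(z+\mathrm i)^2}{4\mathrm iz},\qquad\text{so that}\qquad p(e^{\mathrm i\vartheta})=\frac{1+\sin\vartheta}{2}.$$

Let $\Phi$ be a complex polynomial that is divisible by $z^n$ and has mean modulus one on the unit circle. Let $\mu$ and $G_0$ be the images under $\vartheta\mapsto p(e^{\mathrm i\vartheta})$ of

$$\operatorname{Im}\Phi(e^{\mathrm i\vartheta})\frac{d\vartheta}{2\pi}\qquad\text{and}\qquad|\Phi(e^{\mathrm i\vartheta})|\frac{d\vartheta}{2\pi},$$

respectively. Then $G_0$ is a probability measure and $|\mu|\le G_0$. Moreover, $\mu$ annihilates polynomials of degree less than $n$.

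The mean of the Laurent polynomial $\mathrm{bin}_j(p(z))\Phi(z)$ is the same on every circle centered at zero. On $|z|=e^{-\sigma}$, with $\sigma\ge0$, we have $|p(z)|+|1-p(z)|=\cosh\sigma$. Therefore

$$|\mathrm{bin}_j(p(z))|=(\cosh\sigma)^N\,\mathrm{bin}_j\big(|p(z)|/\cosh\sigma\big).$$

By subharmonicity, the mean of $|\Phi|$ on this circle is at most $e^{-n\sigma}$. Push $e^{n\sigma}|\Phi|\,d\vartheta/(2\pi)$ forward by $|p(z)|/\cosh\sigma$, and add mass if needed to obtain a probability measure $G$. Then, for all $j$,

$$\Big|\int\mathrm{bin}_j\,d\mu\Big|\le(\cosh\sigma)^Ne^{-n\sigma}\int\mathrm{bin}_j\,dG.$$

We can make the prefactor at most $M^{-1/2}$. If $\nu<N$, the choice $\sigma=\operatorname{artanh}(\nu/N)$ bounds it by $e^{-NI(\nu/N)}=M^{-1/2}$. If $\nu=N$, then $n=N+1$ and any sufficiently large $\sigma$ works.

Define probability measures

$$F_\pm=\tfrac12G+\tfrac12G_0\pm\tfrac18\mu.$$

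Their count laws for one question have $\chi^2$ divergence at most $1/(8M)$. For $M$ independent questions, the total variation distance is at most $\frac12\sqrt{e^{1/8}-1}<1/2$.

Draw the $p_i$ independently from $F_+$ or from $F_-$. The benchmark value $M^{-1}\sum_iq_{k,t}(p_i)$ differs from its mean by at most $1/(2\sqrt M)$ in expectation. Le Cam's two-point bound gives

$$\mathcal R_{\rm bin}+\frac1{2\sqrt M}\ge\frac{\Gamma}{16},\qquad \Gamma:=\max_t\Big|\int q_{k,t}\,d\mu\Big|. \tag{13}$$

We can absorb the second term on the left. Compare the benchmark with all $p_i=1/(2k)$ to the one with all $p_i=(1+1/(4\sqrt M))/(2k)$. Each attempt contributes $\chi^2$ divergence at most $1/(16Mk)$, and there are fewer than $Mk$ attempts. The values of $q_{k,1}$ differ by at least $c/\sqrt M$. Hence $\mathcal R_{\rm bin}\ge c/\sqrt M$, and (13) yields $\mathcal R_{\rm bin}\ge c\,\Gamma$.

### F.2 Separation at Budget k

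It remains to choose $\Phi$ with $\Gamma\ge c(2+E)^{-C}e^{-E}$. Put $w=2\lceil\omega\rceil$.

*Case 1: $n+w\le k$.* Take

$$\Phi(z)=\frac{z^n}{w}(1+z+\dots+z^{w-1})^2=\sum_m\Phi_mz^m.$$

Its mean modulus is one and its coefficients are nonnegative. Also $\Phi_{n+j}=(j+1)/w$ for $0\le j<w$.

Let $K$ be the odd number in $\{k-1,k\}$, and let $q=q_{K,(K+1)/2}$. For even $k$, conditioning on the last attempt shows that $q=\frac12(q_{k,k/2}+q_{k,k/2+1})$. In either case $\Gamma\ge|\int q\,d\mu|$.

Differentiating the binomial tail gives

$$\frac{d}{d\vartheta}\,q\big(p(e^{\mathrm i\vartheta})\big)=a_K\cos^K\vartheta,\qquad a_K=K2^{-K}\binom{K-1}{(K-1)/2}\ge c\sqrt K.$$

Expand the power of the cosine and integrate in $\vartheta$. Pairing the resulting sine series with $\operatorname{Im}\Phi$ gives

$$\int q\,d\mu=a_K\sum_{\substack{1\le m\le K\\ m\text{ odd}}}\frac{\Phi_m}{m}\,2^{-K}\binom{K}{(K+m)/2}.$$

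Every term is nonnegative. Keep those with $n\le m<n+w$. Their coefficients $\Phi_m$ sum to at least $w/4$. For each of them, Stirling's formula gives

$$2^{-K}\binom{K}{(K+m)/2}\ge cK^{-1/2}e^{-KI(m/K)}\ge cK^{-1/2}e^{-kI((n+w)/k)},$$

where we used $m/K\le(m+1)/k$. Thus

$$\Gamma\ge\frac{c\,w}{n+w}\,e^{-kI((n+w)/k)}.$$

Lemma 1(a) gives $w/(n+w)\ge c/(1+E)$. Lemma 1(c) gives $kI((n+w)/k)\le E+C\log(2+E)$. This is the required bound.

*Case 2: $n+w>k$.* Now $k-\nu\le C\omega$, so Lemma 1(c) gives

$$k\log2\le E+C\log(2+E).$$

The leading coefficient of $q_{k,t}$ has modulus $\binom{k-1}{t-1}$, which is at least $2^{k-1}/k$ for some $t$. For that $t$, the coefficient of $z^{-k}$ in $q_{k,t}(p(z))$ has modulus at least $2^{-k-1}/k$. Take $\Phi$ to be $z^k$ times a suitable unit complex number. Then

$$\Gamma\ge2^{-k-1}/k\ge c(2+E)^{-C}e^{-E}.$$

This proves the lower bound in Theorem 1. The upper bound implies $2+E\le C\log(e/\mathcal R_{\rm bin})$. Dividing the upper bound by the lower bound then gives the theorem's final inequality. Q.E.D.
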